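# The Exact Depth of a Tropical Rational Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Naitzat and Lim identified tropical rational functions with ReLU networks having integer weights, and bounded the number of layers from above. We determine the least number of layers for each individual function. We show that for every input dimension and every $k\ge2$, the functions that need more than $k$ hidden layers are characterized by finitely many forbidden germs. We also give an algorithm that computes the least number of layers, with no restriction on width. For generic coefficients, the answer depends only on congruence classes of the simplices in the dual subdivisions. In $2^k$ variables, $k\ge2$, a tropical quotient has $k$ hidden layers if and only if its two tropical hypersurfaces have the same vertices of odd multiplicity.

## 1 Introduction

A basic link between neural networks and tropical geometry is Theorem 5.4 of Zhang, Naitzat & Lim (2018). It says that $\nu:\mathbb R^d\to\mathbb R$ is a feedforward ReLU network with integer weights and real biases exactly when $\nu$ is a tropical rational function $f\oslash g$. It also says that
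$$L\le\max\{\lceil\log_2r_f\rceil,\lceil\log_2r_g\rceil\}+2 \tag{1}$$
layers suffice, where $r_f$ and $r_g$ count monomials.

The worst case is now understood. Arora et al. (2018), building on Wang & Sun (2005), showed that $\lceil\log_2(d+1)\rceil$ hidden layers suffice. This bound holds with integer weights, and Haase, Hertrich & Loho (2023) proved that it is then optimal, using parities of volumes. Averkov, Hojny & Merkert (2025) extended their obstruction to restricted denominators. Unrestricted weights behave differently. Following Bakaev et al. (2025), two hidden layers were shown to suffice by Brunck et al. (2026), who report concurrent proofs by Zimmermann (2026) and by Tallavarjula and Rastegar.

These results do not say how many layers a *given* function needs with integer weights. Since widths and weights are unbounded, searching through networks can confirm that $k$ hidden layers suffice but cannot refute it. Even single instances are difficult. Cheng (2026) shows that twice the maximum of six numbers has two hidden layers, and leaves the case of seven numbers open. To our knowledge, no decision procedure was known for any $k\ge2$. We replace (1) by an exact answer:

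> *the least number of layers of a tropical rational function is computable, and from two hidden layers on it is governed by finitely many local obstructions in each dimension.*

Sections 2 and 3 introduce germs and networks, and Section 4 arranges Newton polytopes into a chain complex. Section 5 contains the main theorem. Section 6 reads the depth off the dual subdivisions, for generic coefficients and in dimension $2^k$. The proofs are in Section B of the supplement.

## 2 Tropical rational functions and their germs

Write $u^+=\max\{u,0\}$. A *tropical polynomial* is a function $f(x)=\max_i(c_i+\alpha_i\cdot x)$ with finitely many distinct $\alpha_i\in\mathbb Z^d$ and $c_i\in\mathbb R$. A *tropical rational function* is a difference $f\oslash g=f-g$ of two such functions. Allowing negative exponents does not enlarge this class.

Let $\sigma_f(x)$ be the convex hull of the exponents that attain the maximum at $x$. These polytopes are the cells of the *dual subdivision* $\delta(f)$. If $\dim\sigma_f(x)=d$, then $x$ is a *vertex* of the tropical hypersurface $\mathcal T(f)$. Its *multiplicity* is the normalized volume of $\sigma_f(x)$, that is, $d!$ times the Euclidean volume.

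**Definition 2.1.** The *germ* of a tropical rational function $\nu$ at $x$ is
$$\nu_x(y)=\lim_{\varepsilon\downarrow0}\frac{\nu(x+\varepsilon y)-\nu(x)}{\varepsilon}.$$

Let $h_P(y)=\max_{v\in P}v\cdot y$ be the support function of a polytope $P$. Then $(f\oslash g)_x=h_{\sigma_f(x)}-h_{\sigma_g(x)}$, so there are only finitely many germs. Also $(\nu_x)_y=\nu_{x+\varepsilon y}$ for small $\varepsilon>0$, and $(h_P)_x=h_{P^x}$, where $P^x$ is the face of $P$ exposed by $x$.

We use the following classical identity (McMullen & Schneider, 1983; see Brunck et al., 2026, Lemma 2). If a polytope $Q$ is a union of polytopes $Q_1,\dots,Q_s$, and $Q_S=\bigcap_{i\in S}Q_i$, then
$$h_Q=\sum_{S\ne\emptyset,\ Q_S\ne\emptyset}(-1)^{|S|-1}h_{Q_S}. \tag{2}$$

**Proposition 2.1.** *For every tropical rational function $\nu$ there are finitely many points $x_j$ and integers $c_j$ such that*
$$\nu(y)=\sum_jc_j\big[\nu(x_j)+\nu_{x_j}(y-x_j)\big].$$
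*In particular, $\lim_{t\to\infty}\nu(ty)/t=\sum_jc_j\nu_{x_j}(y)$. The points may be taken rational if the coefficients of $\nu$ are. For a tropical polynomial, one point per cell of its dual subdivision suffices.*

We regard the elements of a lattice $V\cong\mathbb Z^d$ as linear functions on $V^*\otimes\mathbb R$. Let $\mathcal H(V)$ be the group generated by the functions $h_P$ with $P$ a lattice polytope. Let $\mathcal D(V)$ be the subgroup generated by those with $\dim P<d$. A homomorphism $A:V\to V'$ acts by $Af=f\circ A^{\mathsf T}$, so that $Ah_P=h_{AP}$. A sublattice is *saturated* if it is a direct summand.

A germ of $f\in\mathcal H(V)$ at a point $x\neq0$ is called *proper*. We may take $x$ to be a primitive vector of $V^*$, and then $f_x\in V+\mathcal H(\ker x)$. Up to a linear term, a proper germ therefore has fewer variables.

**Lemma 2.2.** *Every $f\in\m athcal{D}(V)$ is the sum of an element of $V$ and an integer combination of proper germs of $f$.*

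The proof is the rank reduction used by Zimmermann (2026), Myrisiotis (2026) and Cheng (2026, Lemma 3.1).

## 3 Neural networks

We keep the assumptions of Zhang et al. (2018):

- (a) weights are integers;
- (b) biases are real;
- (c) activations are $u\mapsto\max\{u,t\}$ with $t\in\mathbb R\cup\{-\infty\}$.

As in their proof of (1), the output layer is affine. A network with $k$ hidden layers thus has $L=k+1$ layers.

**Definition 3.1.** The *depth* of $\nu$ is the least number of hidden layers of such a network computing $\nu$.

Since $\max\{u,t\}=t+(u-t)^+$ and $u=u^+-(-u)^+$, we may take all hidden activations to be $u^+$ and carry values forward freely. Networks without biases then compute the groups
$$\mathcal N_0(V)=V,\qquad \mathcal N_k(V)=\mathcal N_{k-1}(V)+\sum_{u\in\mathcal N_{k-1}(V)}\mathbb Z\,u^+ .$$
These lie in $\mathcal H(V)$, because $(h_P-h_Q)^+=h_{\operatorname{Conv}(P\cup Q)}-h_Q$. They are preserved by lattice homomorphisms. Applying a retraction onto a saturated sublattice $U$ gives $\mathcal N_k(V)\cap\mathcal H(U)=\mathcal N_k(U)$.

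The maximum of $2^j$ elements of $\mathcal N_k$ lies in $\mathcal N_{k+j}$. Triangulating and using (2), we get $h_P\in\mathcal N_k$ whenever $\dim P<2^k$. We will need two further results.

**Theorem 3.1** (Haase et al., 2023). *For $d=2^k$, the function $\max\{0,x_1,\dots,x_d\}$ is not in $\mathcal N_k(\mathbb Z^d)$.*

**Theorem 3.2** (Brunck et al., 2026, Theorem 1). *For every $n$, the maximum of $n$ numbers is computed by a ReLU network with rational weights and two hidden layers.*

We may delete the biases in Theorem 3.2 by taking the germ at $0$, and then clear denominators. Hence for each $V$ there is an integer $E\ge1$ with
$$E\,\mathcal H(V)\subseteq\mathcal N_2(V). \tag{3}$$

**Proposition 3.3** (Depth is local).

1. *A tropical rational function on $\mathbb R^d$ has depth at most $k$ if and only if all its germs lie in $\mathcal N_k(\mathbb Z^d)$.*
2. *If $f\in\mathcal N_k(V)+\mathcal D(V)$ and all proper germs of $f$ lie in $\mathcal N_k(V)$, then $f\in\mathcal N_k(V)$.*

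The following group measures what an induction on the number of variables fails to detect.

**Definition 3.2.** The *obstruction group* is
$$\Omega_{d,k}=\{f\in\mathcal H(\mathbb Z^d):\text{all proper germs of }f\text{ lie in }\mathcal N_k\}\big/\mathcal N_k(\mathbb Z^d).$$

## 4 The complex of Newton polytopes

Put $G_0(V)=0$. For $i\ge1$, put
$$G_i(V)=\bigoplus_U\mathcal H(U)/\mathcal D(U),$$
where $U$ runs over the saturated sublattices of rank $i$. Classes carry an orientation $o$ of $U$, with $[f,-o]=-[f,o]$. Linear terms are ignored, so every $f\in V+\mathcal H(U)$ has a class.

A homomorphism $A$ acts by $A_*[f,o]=[Af,Ao]$ if it is injective on $U$, and by zero otherwise. For $i\ge2$, define
$$\partial[f,o]=\sum_{x\in U^*\text{ primitive}}[f_x,o_x],$$
where $o_x$ is the boundary orientation of $\ker x$. If $f=h_P$ with $\dim P=i$, this is the sum of the oriented facets of $P$. If $\dim P=i-1$, the two copies of $P$ cancel. If $\dim P<i-1$, every term vanishes. So $\partial$ is well defined.

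For $v_0,\dots,v_i\in V$, let $\langle v_0,\dots,v_i\rangle\in G_i(V)$ be the class of the oriented simplex with these vertices, or zero if they are affinely dependent.

**Proposition 4.1.** *The classes of unimodular simplices generate $G_i(V)$. For all $v_0,\dots,v_i$ with $i\ge2$,*
$$\partial\langle v_0,\dots,v_i\rangle=\sum_j(-1)^j\langle v_0,\dots,\widehat{v_j},\dots,v_i\rangle .$$
*Hence $G_\bullet(V)$ is a chain complex and each $A_*$ is a chain map.*

This is an integral version of the complex of Brunck et al. (2026). Generation by unimodular simplices goes back to Betke & Kneser (1985).

Our main tool bends a function along a new coordinate. Let $e=(0,1)\in V\oplus\mathbb Z$, and write $(y,z)$ for the variables dual to $V\oplus\mathbb Z$. For $\ell\in V^*$, define
$$\beta_\ell:G_i(V)\to G_{i+1}(V\oplus\mathbb Z),\qquad \beta_\ell[f,o]=[\,f(y+z^+\ell),\ e\wedge o\,].$$
For $A:V\to V'$ and $a\in V'$, write $A+a\ell$ for the map $v\mapsto Av+\ell(v)a$, and $(A,a)$ for the map $(v,t)\mapsto Av+ta$.

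**Proposition 4.2** (Bending is a homotopy). *The map $\beta_\ell$ is well defined. With $S_\ell(v,t)=(v,t+\ell(v))$, we have*
$$\beta_0=0,\qquad \beta_{\ell+\ell'}=\beta_\ell+(S_\ell)_*\beta_{\ell'} . \tag{4}$$
*On $G_i(V)$ with $i\ge2$, we have*
$$(A+a\ell)_*-A_*=\partial\,(A,a)_*\beta_\ell+(A,a)_*\beta_\ell\,\partial . \tag{5}$$

**Corollary 4.3.** *We have $H_1(G_\bullet(V))\cong V$, and $H_i(G_\bullet(V))=0$ for $i\ge2$. In particular, $\partial$ is injective on $G_d(\mathbb Z^d)$ for $d\ge2$.*

The rational version of the last assertion is Lemma 3 of Brunck et al. (2026).

## 5 Tropical algebra of bounded depth

Fix $k\ge2$. Let $M_i(V)\subseteq G_i(V)$ be the sum of the images of the groups $\mathcal N_k(U)$. Since $\mathcal N_k$ is closed under germs, $M_\bullet(V)$ is a subcomplex. It is preserved by every $A_*$, and $M_i=G_i$ for $i\le3$.

The obvious network for $f(y+z^+\ell)$ has one more layer than a network for $f$. Modulo lower-dimensional terms, that layer is unnecessary once $\ell$ is sufficiently divisible.

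**Theorem 5.1** (Absorbing a layer). *For each $w\in M_i(V)$ there is an integer $m\ge1$ such that $\beta_{m\ell}\,w\in M_{i+1}(V\oplus\mathbb Z)$ for all $\ell\in V^*$.*

A first consequence is that finitely many networks generate all the others.

**Proposition 5.2.** *Given $d,k\ge1$, one can compute a finite set that generates $\mathcal N_k(\mathbb Z^d)$ as a $\mathrm{GL}_d(\mathbb Z)$-module.*

A second consequence, through (5), is that each class in $H_i(M_\bullet)$ with $i\ge2$ has a finite orbit under $\mathrm{GL}_d(\mathbb Z)$. These two facts lead to our main result.

**Theorem 5.3** (Exact depth of tropical rational functions).

1. *The group $\Omega_{d,k}$ is finite for all $d\ge1$ and $k\ge2$.*
2. *There is an algorithm that takes $d$ and tropical polynomials $f,g$ in $d$ variables with rational coefficients, and returns the depth of $f\oslash g$ together with a network attaining it. For real coefficients, it computes the depth from the finite list of pairs $(\sigma_f(x),\sigma_g(x))$.*

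The closest precedent is Cheng (2026), who recasts the question about seven inputs as the vanishing of a homology class in a cubical complex, and leaves that vanishing undecided. The hypothesis $k\ge2$ in (1) of the theorem is necessary. Indeed, $\Omega_{2,1}=G_2(\mathbb Z^2)$ is infinite, because the boundary of a triangle has infinite order.

**Corollary 5.4** (Forbidden germs). *For each $d$ and each $k\ge2$ there is a finite list $\omega_1,\dots,\omega_s\in\mathcal H(\mathbb Z^d)$ with the following property. A tropical rational function has depth greater than $k$ if and only if one of its germs lies in $\gamma\omega_j+\mathcal N_k$ for some $j$ and some $\gamma\in\mathrm{GL}_d(\mathbb Z)$.*

## 6 Tropical geometry of depth

In two situations, the depth can be read directly from the dual subdivisions.

### 6.1 Generic coefficients

Call $(f,g)$ *generic* if the following holds at every $x$. The maximizing exponents of $f$ are affinely independent, so are those of $g$, and the direction spaces of $\sigma_f(x)$ and $\sigma_g(x)$ meet only in $0$. A failure imposes a nontrivial linear equation on the coefficients. So for any prescribed monomials, all coefficient vectors outside finitely many hyperplanes are generic.

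**Theorem 6.1** (Congruence criterion). *For each $d$ one can compute a modulus $m$ with the following properties.*

1. *For a lattice simplex $\sigma\subset\mathbb R^d$, the depth of $h_\sigma$ depends only on the tuple of its vertices modulo $m$.*
2. *If $(f,g)$ is generic, then*
$$\operatorname{depth}(f\oslash g)=\max_{\sigma\in\delta(f)\cup\delta(g)}\operatorname{depth}(h_\sigma).$$
*This depth is attained by a network with $O_d(|\delta(f)|+|\delta(g)|)$ nodes, where $|\delta(f)|$ is the number of cells of $\delta(f)$.*

For fixed $d$ and generic rational coefficients, the depth can therefore be found in polynomial time. One lists the cells by linear programming and consults a finite table.

### 6.2 Vertices of odd multiplicity

The first dimension in which $k$ hidden layers can fail is $2^k$. There we determine the obstruction completely, without any genericity assumption.

**Theorem 6.2** (Parity criterion). *Let $k\ge2$ and $d=2^k$. Then $\Omega_{d,k}\cong\mathbb Z/2$. For tropical polynomials $f,g$ in $d$ variables, $f\oslash g$ has depth at most $k$ if and only if $\mathcal T(f)$ and $\mathcal T(g)$ have the same vertices of odd multiplicity. Otherwise its depth is $k+1$.*

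The necessity of even volume is the obstruction of Haase et al. (2023). What is new is its sufficiency. Our proof uses joins of a parallelogram with a simplex, the pieces that Bakaev et al. (2025) used for the maximum of five numbers. Section A gives an example.

## 7 Conclusion

The layer bound in the correspondence between integer networks and tropical rational functions can be replaced by an exact, computable quantity. We have identified the groups $\Omega_{d,k}$ explicitly only for $d\le2^k$. Beyond that range we have not run the algorithm, and we have no useful bound on its running time. A closed description of these finite groups is the natural next question.

---

# Supplementary Material

## A Example

The function $\max\{0,z,y_1,y_2,y_3\}$ has depth three by Theorem 3.1. Replacing $z$ by $2z$ makes its one vertex even, and the depth drops to two:
$$\begin{aligned}
\max\{0,2z,y_1,y_2,y_3\}={}&\max\{y_1^++z^+,\ y_2,\ y_3\}\\
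&+\max\{\max\{z,y_2\}+z^+,\ y_1+z,\ y_3\}\\
&-\max\{\max\{y_1,y_2\}+z^+,\ 2z,\ y_3\}\\
&+\max\{2z,y_1,y_2,y_3\}\\
&-\max\{z,y_1+z,y_2,y_3\}.
\end{aligned}$$
Each term is a maximum of two elements of $\mathcal N_1$. For $z\le0$, the second term cancels the fifth and the third cancels the fourth. For $z\ge0$, the first cancels the fifth and the second cancels the third.

## B Proofs

### B.1 Proof of Proposition 2.1

First let $F$ be a tropical polynomial, and lift its exponents by their coefficients. Let $Q$ be the polytope between the upper envelope of the lifted points and a low horizontal hyperplane. Let the $Q_i$ be the parts of $Q$ over the maximal cells of $\delta(F)$.

A nonempty $Q_S$ is the part of $Q$ over some cell $\sigma_F(x)$, and then
$$h_{Q_S}(y,1)=F(x)+F_x(y-x).$$
Since $h_Q(y,1)=F(y)$, identity (2) gives the formula for $F$. The points $x_j$ and the integers $c_j$ depend only on the subdivision of $\mathbb R^d$ into linear regions of $F$. That subdivision is rational when the coefficients are.

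In general, $f-g=(2f+g)-(f+2g)$. These two tropical polynomials have the same linear regions, so we may subtract their formulas. ∎

### B.2 Proof of Lemma 2.2

Write $f=\sum c_ih_{P_i}$ with all $\dim P_i<d$, and let $r$ be the largest of these dimensions. We induct on $r$, and then on the number of $r$-dimensional direction spaces that occur. If $r=0$, then $f\in V$.

Otherwise choose $x\ne0$ orthogonal to exactly one of these spaces. In
$$f-f_x=\sum c_i(h_{P_i}-h_{P_i^x})$$
that space no longer occurs, and all new polytopes have dimension less than $r$. So the lemma holds for $f-f_x$. The proper germs of $f-f_x$ have the form $f_y-f_{x+\varepsilon y}$, so the lemma holds for $f$. ∎

### B.3 Proof of Proposition 3.3

For part 1, the germ $(u^+)_x$ equals $u_x$, $0$ or $(u_x)^+$, according as $u(x)$ is positive, negative or zero. Hence the germs of a network with $k$ hidden layers lie in $\mathcal N_k$. The converse follows from Proposition 2.1.

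For part 2, subtract an element of $\mathcal N_k$ so that $f\in\mathcal D(V)$. The proper germs remain in $\mathcal N_k$, and Lemma 2.2 applies. ∎

### B.4 Proofs of Propositions 4.1 and 4.2 and Corollary 4.3

*Proposition 4.1.* By (2), the class of a polytope is the sum of the classes of the maximal simplices in any lattice triangulation. So simplices generate $G_i(V)$.

The boundary formula is clear if the $v_j$ span dimension $i$. Both sides vanish if they span dimension at most $i-2$. If they span dimension $i-1$, view them as a projection of an $i$-simplex. Its upper and lower facets project to two oppositely oriented triangulations of the same polytope, so the alternating sum is zero.

Now let $v$ be an $i$-simplex that is not unimodular. Its affine span contains a lattice point whose barycentric coordinates are not all integers. Their fractional parts sum to an integer $s\ge1$, and more than $s$ of them are nonzero. Subtract $1$ from $s-1$ of the nonzero fractional parts. The resulting numbers are the barycentric coordinates of a lattice point $b$, and all have absolute value less than $1$. The boundary formula for $\langle b,v_0,\dots,v_i\rangle=0$ expresses $\langle v\rangle$ through simplices of smaller volume. Induction on the volume finishes the proof.

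*Proposition 4.2.* For a large integer $C$, the function $h_P(y+z^+\ell)+Cz^+$ is the support function of a lattice polytope of dimension at most $\dim P+1$. Also $z^+\in\mathcal D(U\oplus\mathbb Z)$. Hence $\beta_\ell$ is well defined, and clearly $\beta_0=0$.

For any function $f$,
$$f(y+z^+(\ell+\ell'))-f(y+z^+\ell)=f(y+z\ell+z^+\ell')-f(y+z\ell), \tag{6}$$
as one checks separately for $z\le0$ and $z\ge0$. The last term is lower-dimensional, which gives (4).

For an affinely independent tuple $v$ with orientation $o$, and $t\in\mathbb Z^{i+1}$, put
$$W(t)=[\max_j(v_j\cdot y+t_jz^+),\ e\wedge o].$$
Identity (6), applied to the maximum function, gives
$$W(t+t')-W(t)=[\max_j(v_j\cdot y+t_jz+t'_jz^+),\ e\wedge o]. \tag{7}$$
When $t'$ is a positive multiple of a unit vector, the function on the right is the support function of a simplex. Put $w_j=v_j+t_je$, and change the entries from $0$ to $t_j$ one at a time, starting with the last. For a negative entry, use (7) in the reverse direction. We obtain
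$$W(t)=\sum_j(-1)^j\langle v_0,\dots,v_j,w_j,\dots,w_i\rangle, \tag{8}$$
because the $j$th tuple has orientation $(-1)^j\operatorname{sgn}(t_j)\,e\wedge o$.

Taking $t_j=\ell(v_j)$ shows that $\beta_\ell\langle v\rangle$ is given by the usual prism operator. This remains true for dependent $v$, where both sides vanish. The prism identity says that $\partial\beta_\ell+\beta_\ell\partial$ sends $\langle v\rangle$ to $\langle w\rangle-\langle v\rangle$. Applying $(A,a)_*$ gives (5).

*Corollary 4.3.* The identity map of $V$ is a sum of maps $a\ell$. By (5), it acts on $H_i$ as the zero map does, for $i\ge2$. So these groups vanish. The group $H_1$ is generated by the classes $\langle0,a\rangle$, which are additive in $a$ modulo boundaries of triangles. The map $\langle v_0,v_1\rangle\mapsto v_1-v_0$ therefore identifies $H_1$ with $V$. ∎

### B.5 Proof of Theorem 5.1

A *pyramid* on a lattice $U$, with *axis* $n\in U^*\setminus\{0\}$, is a function $u^+$ such that $u\in\mathcal N_{k-1}(U)$ and
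$$u(y+tn)=u(y)+\kappa t\qquad\text{for all }y\text{ and }t.$$
Here $\kappa=u(n)$ is an integer.

Pyramids generate $M_r(U)$, where $r=\operatorname{rank}U$. To see this, let $u\in\mathcal N_{k-1}$ and apply Proposition 2.1 to $(u+1)^+$. It expresses $u^+$ as an integer combination of elements of $\mathcal N_{k-1}$ and functions $(u_x)^+$ with $x$ rational and $u(x)=-1$. Such a function is a pyramid whose axis is a multiple of $x$. Repeat the argument for the elements of $\mathcal N_{k-1}$, until only linear functions remain. (The underlying subdivision is that of Haase et al., 2023. For $k=2$, compare the "paramids" of Brunck et al., 2026.)

For a finite set $B$ of nonzero vectors in $U\otimes\mathbb Q$, let $M^B(U)\subseteq M_r(U)$ be the subgroup generated by the pyramids with an axis that vanishes on no element of $B$. Thus $M^\emptyset(U)=M_r(U)$. We prove two statements about lattices $U$ of rank $r$.

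**(A$_r$)** For every $B$, we have $M^B(U)=M_r(U)$.

**(B$_r$)** Let $w\in M_r(U)$ and $\ell\in U^*$. Let $B'$ be a finite subset of $(U\oplus\mathbb Z)\otimes\mathbb Q$ disjoint from $\mathbb Qe$. Then there are $c,K\ge1$ such that $(T^c-1)^K$ annihilates the sequence
$$j\longmapsto\beta_{j\ell}\,w \bmod M^{B'}(U\oplus\mathbb Z).$$
Here $T$ is the shift operator.

Statement (A$_1$) is trivial.

*(A$_r$) implies (B$_r$).* Let $B$ be the projection of $B'$ to $U\otimes\mathbb Q$. It does not contain $0$. Let $p=u^+$ be a pyramid whose axis $n$ vanishes nowhere on $B$. By (6), for every $\lambda\in U^*$,
$$\beta_{\lambda+n}[p]-\beta_\lambda[p]=\big[(u(y+z\lambda)+\kappa z^+)^+\big].$$
Since $k\ge2$, the inner function lies in $\mathcal N_{k-1}$. So the right side is the class of a pyramid with axis $(n,0)$, and it lies in $M^{B'}$.

The group ring $\mathbb Z[U^*]$ acts on functions on $U^*$ through shifts $T_n$. Let $I$ be the annihilator of the function $\lambda\mapsto\beta_\lambda w \bmod M^{B'}$. If $w$ is a combination of pyramids as above, with set of axes $X$, then
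$$\prod_{n\in X}(T_n-1)\in I .$$

Using (A$_r$), choose $r$ such presentations of $w$, with sets of axes $X_1,\dots,X_r$, so that every selection $n_1\in X_1,\dots,n_r\in X_r$ is linearly independent. To choose $X_j$, add to $B$ one nonzero vector killed by $n_1,\dots,n_{j-1}$, for each earlier selection.

Let $c$ be a common multiple of the indices in $U^*$ of the lattices spanned by the selections. A prime ideal containing $I$ contains $T_{n_1}-1,\dots,T_{n_r}-1$ for some selection. It therefore contains $T_{c\ell}-1$. So $T_{c\ell}-1$ lies in the radical of $I$, which proves (B$_r$).

*(B$_r$) implies (A$_{r+1}$).* Let $V$ have rank $r+1$, let $B$ be given, and let $p$ be the class of a pyramid on $V$ with axis $n$. Choose $a\in V$ with $n(a)\ne0$ and parallel to no element of $B$. Choose $\ell\in V^*$ that vanishes on $a$ and on no element of $B$. Put $s=1+a\ell$, so that $s^j=1+ja\ell$.

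Since $G_{r+2}(V)=0$, identity (5) gives
$$s^j_*p-p=\sum_H(1,a)_*\beta_{j\ell}\,w_H,\qquad\text{where }\partial p=\sum_Hw_H,\quad w_H\in M_r(H).$$
The terms with $a\in H$ vanish. For the other terms, $(1,a):H\oplus\mathbb Z\to V$ is an isomorphism over $\mathbb Q$. The preimage $B'$ of $B$ avoids $\mathbb Qe$, and $(1,a)_*$ maps $M^{B'}$ into $M^B$.

Apply (B$_r$) to each $w_H$, taking a common multiple of the values of $c$ and the largest $K$. This gives
$$(s_*^c-1)^Kp\in M^B(V).$$
The conclusion persists when $c$ is replaced by a multiple.

The pyramid $s^j_*p$ has axis $n\circ s^{-j}=n-jn(a)\ell$. For all large $j$, this axis vanishes nowhere on $B$. Take $c$ large and expand the power. Every term other than $\pm p$ lies in $M^B(V)$, so $p$ does too. This proves (A$_{r+1}$).

*Conclusion.* It suffices to treat $w\in M_r(U)$ with $U$ of rank $r$. Apply (B$_r$) with $B'=\emptyset$. By (3), the sequence is also annihilated by an integer $E\ge1$. The ring $\mathbb Z[T]/(E,(T^c-1)^K)$ is finite and $T$ is a unit in it, so $T^m=1$ there for some $m\ge1$. Hence $\beta_{m\ell}w\equiv\beta_0w=0$ modulo $M_{r+1}$.

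Choose one $m$ that works for all $\ell$ in a basis of $U^*$. By (4), the set $\{\lambda:\beta_\lambda w\in M_{r+1}\}$ is a subgroup, so it contains $mU^*$. ∎

### B.6 Proof of Proposition 5.2

Let $V=\mathbb Z^d$ and $\Gamma=\mathrm{GL}_d(\mathbb Z)$. If $k=1$ or $d=1$, then $x_1^+$ generates. Let $k,d\ge2$, and induct on both.

By Lemma 2.2, the group $\mathcal N_k(V)\cap\mathcal D(V)$ is generated by $V$ and the $\Gamma$-translates of $\mathcal N_k(\mathbb Z^{d-1})$. So it suffices to compute generators of $M_d(V)$.

*Step 1: finitely many shapes.* Let $u_1,\dots,u_s$ be generators of $\mathcal N_{k-1}(V)$, together with their negatives. Write them as differences of support functions, and take a rational fan $\Sigma$ that refines all the normal fans involved. For a cone $\tau\in\Sigma$, put $U_\tau=V\cap\tau^\perp$. Along the relative interior of $\tau$, the germ of $u_j$ is a linear function plus some $u_{j,\tau}\in\mathcal N_{k-1}(U_\tau)$.

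Consider the functions
$$\Big(x_0+\sum_iu_{j_i,\tau_i}\Big)^+\quad\text{on the lattices}\quad\mathbb Z\oplus\bigoplus_iU_{\tau_i}, \tag{9}$$
where every $U_{\tau_i}$ is nonzero and the total rank is $d$. There are finitely many of them. Identify each of these lattices with $V$, and let $S$ consist of the classes of the functions (9) and of the $u_j$.

We claim that the classes $A_*\phi$, with $\phi\in S$ and $A$ a nonsingular integer matrix, generate $M_d(V)$ as a group. Write $u\in\mathcal N_{k-1}$ as $\sum_i\gamma_iu_{j_i}$ with $\gamma_i\in\Gamma$. By Proposition 2.1, $u^+$ is an integer combination of germs of
$$\nu(x)=\Big(c+\sum_i(\gamma_iu_{j_i})(x-\xi_i)\Big)^+,$$
for any choice of $c\in\mathbb R$ and $\xi_i\in\mathbb R^d$.

Where the inner function is nonzero, the germ of $\nu$ lies in $\mathcal N_{k-1}$. Where it is zero, the germ has the form
$$\Big(\sum_iv_i+\sum_i\gamma_iu_{j_i,\tau_i}\Big)^+,\qquad v_i\in V,$$
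and the point $x$ satisfies
$$\sum_iv_i\cdot(x-\xi_i)=-c,\qquad b\cdot x=b\cdot\xi_i\quad\text{for all }i\text{ and all }b\in\gamma_iU_{\tau_i}.$$
Let $A:\mathbb Z\oplus\bigoplus_iU_{\tau_i}\to V$ send $1$ to $\sum_i v_i$ and act by $\gamma_i$ on $U_{\tau_i}$. The displayed equations prescribe the value of $A^{\mathsf T}x$, and this value is a surjective linear function of the parameters $c,\xi_i$.

There are finitely many choices of the cones $\tau_i$. So for generic parameters, the equations are solvable only when $A$ is injective. The germ then either lies in $\mathcal D(V)$ or is the image under $A$ of a function (9). This proves the claim.

*Step 2: bounding the determinant.* We use a short vector, in the manner of Ash & Rudolph (1979) and Barvinok (1994). Let $w_1,\dots,w_t$ generate $M_{d-1}(\mathbb Z^{d-1})$ over $\mathrm{GL}_{d-1}(\mathbb Z)$. Search for an integer $m\ge1$, together with networks showing that $\beta_{me_j^*}w_l\in M_d(V)$ for all $l$ and all coordinate functionals $e_j^*$. The search terminates by Theorem 5.1. Add these classes to $S$.

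By (4) and the identity $\beta_\ell\,\gamma_*=(\gamma\oplus1)_*\beta_{\ell\circ\gamma}$, the $\Gamma$-span of $S$ now contains $\beta_{m\ell}w$ for all $\ell$ and all $w\in M_{d-1}(\mathbb Z^{d-1})$.

For $\phi\in S$, write $\partial\phi=\sum_Hw_H$, where $H=\ker n_H$ and $n_H$ is primitive. Choose $C$ larger than $m$ and than all the norms $\|n_H\|_1$ that occur.

Suppose $|\det A|>C^d$. By Minkowski's theorem, the lattice $A^{-1}V$ contains a vector $b\ne0$ with $\|b\|_\infty<1/C$. Put $a=Ab\in V$, and choose $\ell=\pm e_j^*$ with $\ell(b)<0$. By (5),
$$A_*\phi=(A+ma\ell)_*\phi-\sum_H(A,a)_*\beta_{m\ell}\,w_H .$$
The first matrix has determinant $(1+m\ell(b))\det A$, and $0<1+m\ell(b)<1$. The map $(A,a)$ on $H\oplus\mathbb Z$ has determinant $\pm n_H(b)\det A$, and $|n_H(b)|<1$. So $A_*\phi$ is a combination of classes $A'_*\phi'$ with $\phi'\in S$ and $|\det A'|<|\det A|$.

By induction, the matrices with $0<|\det A|\le C^d$ suffice. Up to left multiplication by $\Gamma$, these are finitely many Hermite normal forms. ∎

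### B.7 Proof of Theorem 5.3

We begin with some standard homological algebra, in effective form. Call a module over a group *resolved* if its operations and equality are computable, and we have an algorithm that produces a resolution by finitely generated free modules, one matrix at a time. Any preimage known to exist can then be found by exhaustive search. This makes the following constructions effective.

**(R1)** A module induced from a resolved module is resolved, since induction is exact and preserves free modules.

**(R2)** If $\cdots\to X_1\to X_0\to X\to0$ is a computable exact sequence and all the $X_j$ are resolved, then $X$ is resolved. This is the construction of Wall (1961), which assembles the resolutions of the $X_j$ using finitely many lifts in each degree.

**(R3)** The kernel of a surjection between resolved modules is resolved. Lift the surjection to a chain map $F\to F'$, and form the shifted cone $C_j=F_j\oplus F'_{j+1}$ for $j\ge-1$. Its only homology is the kernel, in degree $0$. Choose a section of the surjection $C_0\to C_{-1}$. Then $\cdots\to C_2\to C_1\oplus C_{-1}\to C_0$ resolves the kernel.

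**(R4)** Let $K$ be a normal subgroup of $P$ such that the trivial $K$-module $\mathbb Z$ is resolved. Then every resolved $P/K$-module is resolved over $P$. Indeed, $\mathbb Z[P/K]$ is resolved by (R1), and (R2) applies.

**(R5)** Every explicitly given lattice or finite module over $\mathrm{GL}_n(\mathbb Z)$ is resolved. Voronoi's algorithm constructs a contractible cell complex on which this group acts with finite stabilizers and finitely many orbits of cells (Ash, 1984; Dutour Sikirić et al., 2011). Bar resolutions of the stabilizers, together with (R1) and (R2), resolve $\mathbb Z$. Tensoring this resolution with a lattice resolves that lattice. A finite module is a quotient of two lattices, so (R2) applies to it.

**(R6)** A $\mathrm{GL}_n(\mathbb Z)$-module that is known to be finite can be computed from a finite presentation. This is vector enumeration (Linton, 1993), and we recall the argument.

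Fix a finite monoid presentation of the group. Search for elements $x_1,\dots,x_t$ that include the module generators, and for an integer matrix $\rho(\gamma)$ for each group generator $\gamma$, such that the relations imply $\gamma x_i=\sum_j\rho(\gamma)_{ji}x_j$. The search terminates because the module is finite.

Use $\rho$ to evaluate in $\mathbb Z^t$ the group relations, the module relations, and the equations expressing the $x_i$ in the module generators. Let $Y$ be the smallest $\rho$-stable subgroup containing the resulting differences. It is computable, since ascending chains of subgroups of $\mathbb Z^t$ stabilize. The module is then $\mathbb Z^t/Y$.

We now return to networks. Fix $k\ge2$, let $V=\mathbb Z^d$ and $\Gamma=\mathrm{GL}_d(\mathbb Z)$, and write $Z_i$, $B_i$, $H_i$ for the cycles, boundaries and homology of $M_\bullet(V)$.

Equality in $G_i(V)$ is decidable. By Corollary 4.3, for $i\ge2$ each component of an element vanishes exactly when its boundary does, and $G_1$ is a direct sum of copies of $\mathbb Z$.

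**Lemma B.1.** *The $\Gamma$-module $M_d(V)$ is resolved, and so is $Z_i$ for $1\le i<d$. For $2\le i<d$, the group $H_i$ is finite, and both $H_i$ and the map $Z_i\to H_i$ can be computed.*

*Proof.* We induct on $d$. The module $M_1(\mathbb Z)$ is a lattice, so let $d\ge2$.

For $i<d$, the module $M_i(V)$ is induced from $M_i(\mathbb Z^i)$, viewed as a module over the stabilizer $P$ of $\mathbb Z^i$. The group $P$ acts through $\mathrm{GL}_i(\mathbb Z)$, with kernel
$$K=\mathbb Z^{i(d-i)}\rtimes\mathrm{GL}_{d-i}(\mathbb Z).$$
The trivial $K$-module is resolved, by the Koszul resolution, (R4) and (R5). So $M_i(V)$ is resolved, by the induction hypothesis, (R4) and (R1).

We have $Z_1=M_1(V)$. Suppose that $Z_i$ is resolved for some $i<d$. Proposition 5.2 gives finitely many generators of $M_{i+1}(V)$, and hence of $B_i$. So we can compute a finite presentation of the $\Gamma$-module $H_i$.

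If $i=1$, then $H_1\cong V$, by Corollary 4.3 and the equality $M_2=G_2$.

If $i\ge2$, let $w\in Z_i$ and take $m$ from Theorem 5.1. By (5),
$$(A+ma\ell)_*w-A_*w=\partial\,(A,a)_*\beta_{m\ell}\,w\in B_i$$
for all $A$, $a$ and $\ell$. So the class of $A_*w$ depends only on $A$ modulo $m$, and every $\Gamma$-orbit in $H_i$ is finite. Since $H_i$ is finitely generated over $\Gamma$, it is finitely generated as an abelian group.

By Corollary 4.3, $w=\partial w'$ for some $w'\in G_{i+1}(V)$. By (3), a positive multiple of $w'$ lies in $M_{i+1}(V)$. So $H_i$ is a torsion group, and therefore finite. We compute it by (R6).

In both cases $H_i$ is resolved by (R5), and then $B_i$ is resolved by (R3). If $i+1<d$, then $Z_{i+1}=\ker(M_{i+1}(V)\to B_i)$ is resolved by (R3), and we continue. If $i+1=d$, then $M_d(V)\cong B_{d-1}$ by Corollary 4.3, which completes the induction. ∎

*Part 1.* For $d\le3$ we have $\mathcal H(V)=\mathcal N_k(V)$, so let $d\ge4$. Suppose all proper germs of $f\in\mathcal H(V)$ lie in $\mathcal N_k$. Then $\partial[f]\in Z_{d-1}$.

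Since $\partial$ is injective on $G_d(V)$, we have $\partial[f]\in B_{d-1}$ exactly when $[f]\in M_d(V)$. By Proposition 3.3, this happens exactly when $f\in\mathcal N_k$. So $f\mapsto\partial[f]$ embeds $\Omega_{d,k}$ in the finite group $H_{d-1}$.

*Part 2.* We decide whether $f\in\mathcal H(V)$ lies in $\mathcal N_k$ by recursion on $d$. The case $k=0$ is a test of linearity, and for $d=1$ and $k\ge1$ the answer is always yes.

Otherwise, first test the finitely many proper germs, which have fewer variables. If one of them fails, so does $f$. If all pass, there are three cases.

- If $k=1$, then $\mathcal N_1(V)\subseteq\mathcal D(V)$. By Proposition 3.3, $f\in\mathcal N_1$ exactly when $[f]=0$.
- If $k\ge2$ and $d\le3$, then $f\in\mathcal N_k$.
- If $k\ge2$ and $d\ge4$, compute the class of $\partial[f]$ in $H_{d-1}$ by Lemma B.1, and test whether it is zero.

By Proposition 3.3, the depth of a tropical rational function is the least $k$ for which all its germs pass. Such a $k$ exists by (1). Once it is known, we find networks for the germs by enumeration and assemble them by Proposition 2.1. ∎

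### B.8 Proof of Corollary 5.4

Take one representative of each nonzero element of each $\Omega_{r,k}$ with $r\le d$. None of these lies in $\mathcal N_k$, so the condition is sufficient by Proposition 3.3.

Conversely, suppose $\nu$ has depth greater than $k$. Among its germs outside $\mathcal N_k$, choose one of the form $v+f$, with $v\in\mathbb Z^d$ and $f\in\mathcal H(U)$, where $U$ is saturated of least possible rank $r$.

The proper germs of $f$, as an element of $\mathcal H(U)$, agree up to linear terms with germs of $\nu$ of smaller rank. So they lie in $\mathcal N_k$. After we move $U$ to $\mathbb Z^r$ by an element of $\mathrm{GL}_d(\mathbb Z)$, the function $f$ represents a nonzero element of $\Omega_{r,k}$. ∎

### B.9 Proof of Theorem 6.1

Points have depth $0$ and segments have depth $1$. A simplex of dimension at least two has nonzero class in its own span, so its depth is at least $2$. It therefore suffices to treat each $k$ with $2\le k\le d$ and multiply the moduli.

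Call a tuple of lattice points *good* if it is the image, under an integer affine map, of the vertex tuple of a simplex $\sigma$ with $h_\sigma\in\mathcal N_k$. An affinely independent tuple is good exactly when its own support function lies in $\mathcal N_k$. Subtuples of good tuples are good, because faces give germs.

Given $v=(v_0,\dots,v_n)$ in $V$ and $m\ge1$, define its *template of level $m$* by
$$\tilde v_0=0,\qquad \tilde v_j=(v_j-v_0,\ me_j)\in V\oplus\mathbb Z^n\quad(1\le j\le n).$$
We regard it as a simplex in the saturation $U$ of $\Lambda=\sum_j\mathbb Z\tilde v_j$. Every tuple congruent to $v$ modulo $m$ is an image of $\tilde v$. Also $\Lambda\subseteq U\subseteq m^{-1}\Lambda$. So for given $n$ and $m$, the templates lie in an explicit finite list of isomorphism types.

**Claim.** One can compute $m_n$ such that every $(n+1)$-tuple congruent modulo $m_n$ to a good tuple is good.

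For $n\le3$ all tuples are good. Let $n\ge4$ and put $m'=m_{n-1}$. By induction, the level-$m'$ template $\tilde w$ of a good $n$-tuple $w$ is good, since it is congruent to $(w-w_0,0)$. Theorem 5.3 tells us which types in the finite list are good. By Theorem 5.1 and a search, we find $m''$ such that $\beta_{m''\ell}\langle\tilde w\rangle\in M_n$ for every good type $\tilde w$ and every $\ell$. Put $m=m_n=m'm''$.

Let $w$ be a good $n$-tuple, let $a$ be a lattice vector, and let $t\in m\mathbb Z^n$. Then $t_j=t_0+m''\ell(\tilde w_j)$ for an integer functional $\ell$ on the lattice of the template. Adding a constant to all the $t_j$ does not change $W(t)$. Applying (8) to $\tilde w$ and mapping forward, we get:

$(*)$ The prism chain between $(w_j)$ and $(w_j+t_ja)$ has its class in $M_n$.

Now let $v$ be a good $(n+1)$-tuple, with level-$m$ template $\tilde v$ in $U$. It suffices to show that $\tilde v$ is good. Apply a retraction $V\oplus\mathbb Z^n\to U$ to the tuple $(v-v_0,0)$. This gives a good tuple $v^0$ in $U$ that is congruent to $\tilde v$ modulo $mU$. In particular, $\langle v^0\rangle\in M_n(U)$.

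Pass from $v^0$ to $\tilde v$ by steps $(b_j)\mapsto(b_j+t_ja)$, where $a$ runs through a basis of $U$ and $m$ divides every $t_j$. By induction, all proper subtuples met along the way are good. By the prism identity and $G_{n+1}(U)=0$, each step changes the class by a signed sum of prisms over such subtuples. These lie in $M_n(U)$ by $(*)$.

So $\langle\tilde v\rangle\in M_n(U)$, and all proper faces of $\tilde v$ are good. By Proposition 3.3, $\tilde v$ is good. This proves the claim, and part 1 follows by taking the product of the $m_n$ for $n\le d$.

For part 2, every germ of $f\oslash g$ has the form $h_\sigma-h_{\sigma'}$, where the direction spaces of the simplices $\sigma$ and $\sigma'$ meet only in $0$. Choose $y$ that is constant on $\sigma$ and exposes a vertex of $\sigma'$. The germ of $h_\sigma-h_{\sigma'}$ at $y$ is $h_\sigma$ minus a linear function. The same holds with $\sigma$ and $\sigma'$ exchanged. So $h_\sigma-h_{\sigma'}\in\mathcal N_k$ exactly when both terms are in $\mathcal N_k$, and Proposition 3.3 gives the formula.

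Finally, apply Proposition 2.1 to $f$ and $g$ separately. This uses one term per cell. Each term is affine, a maximum of two affine functions, or an integer affine substitution into one of finitely many good templates, plus an affine function. Each term therefore needs $O_d(1)$ nodes. ∎

### B.10 Proof of Theorem 6.2

Let $V=\mathbb Z^d$ with $d=2^k\ge4$. Then $\mathcal D(V)\subseteq\mathcal N_k(V)$, so $\Omega_{d,k}=\mathcal H(V)/\mathcal N_k(V)$.

For $\gamma\in\mathrm{GL}_d(\mathbb Z)$, let $\chi(\gamma)\in\Omega_{d,k}$ be the class of $h_\sigma$, where $\sigma$ is the convex hull of $0$ and the columns of $\gamma$. No orientation is attached here. These classes generate $\Omega_{d,k}$, by Proposition 4.1.

Let $a,v_1,\dots,v_{d-1}$ be the columns of $\gamma$ in any order, and let $v_0=0$. For $t=(t_0,\dots,t_{d-1})\in\mathbb Z^d$, let $W(t)\in\Omega_{d,k}$ be the class of $\max_j(v_j+t_ja^+)$. Write $\epsilon_0,\dots,\epsilon_{d-1}$ for the unit vectors in $t$, and put $b_j=v_j+t_ja$.

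By (7), for $i\ne j$ the difference $W(t+\epsilon_i+\epsilon_j)-W(t)$ is the class of
$$\max\Big\{\max\{b_i,b_j\}+a^+,\ \max_{l\ne i,j}b_l\Big\}.$$
Pair up the $d-2$ remaining indices. This function is then a maximum of $2^{k-1}$ elements of $\mathcal N_1$, so it lies in $\mathcal N_k$. The vectors $\epsilon_i+\epsilon_j$ generate all integer vectors with even sum. Hence $W(t)$ depends only on the parity of $\sum_jt_j$, and in particular
$$W(\epsilon_0+\epsilon_1)-W(\epsilon_1)=-\big(W(\epsilon_0)-W(0)\big).$$

By (7), the right side is $-\chi(\gamma)$. The left side is the class of the same simplex with $v_1$ replaced by $v_1+a$. So $\chi(\gamma E_{ij})=-\chi(\gamma)$ for every $\gamma$ and every elementary matrix $E_{ij}$.

Since $E_{13}=E_{12}E_{23}E_{12}^{-1}E_{23}^{-1}$, we get $\chi(\gamma)=-\chi(\gamma)$. Thus $\chi$ is invariant under elementary matrices as well as under permutations of columns. It is therefore constant, and $\Omega_{d,k}$ has at most two elements. By Theorem 3.1, it has exactly two.

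Normalized mixed volumes of lattice polytopes are integers, and $\binom dj$ is even for $0<j<d$. So $h_P\mapsto\operatorname{Vol}(P)\bmod2$ extends to a homomorphism on $\mathcal H(V)$. This homomorphism agrees with the quotient map to $\Omega_{d,k}\cong\mathbb Z/2$ on $\mathcal D(V)$ and on unimodular simplices, and hence everywhere.

It follows that the germ of $f\oslash g$ at $x$ lies in $\mathcal N_k$ exactly when
$$\operatorname{Vol}\sigma_f(x)\equiv\operatorname{Vol}\sigma_g(x)\pmod2 .$$
Proposition 3.3 now gives the criterion. The depth never exceeds $k+1$, because $d<2^{k+1}$. ∎
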